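\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\e}{\varepsilon}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title[The Size of Semi-Definite Relaxations for Optimal Control]{Lower Bounds on the Size of\\ Semi-Definite Relaxations for Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how small a semi-definite program can be if it bounds the cost of a smooth control-affine problem on the torus with precision~$\e$. The running cost enters the program affinely, and size is the order of the matrix inequality, a convex quadratic constraint counting for one. The bound must be valid on the unit ball of $C^s$. It must be tight when the value function lies in a given linear model and the Hamiltonian is a sum of squares of functions bounded in $C^s$. With $d$ states and $p\le s$ controls, we prove that the order is at least $c\,\e^{-\beta}$, where
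$$\beta=\max\Big\{\frac{d+p+1}{2s},\ \frac{d+1}{2s-p}\Big\},$$
for every kernel and any number of samples. A subsampled program attains this bound if $2s\ge d+p+1$ or if a fixed Brownian noise is added to the dynamics, up to a logarithmic factor when $2s=d+p+1$. Without noise, the exponent can be strictly larger.
\end{abstract}

\maketitle

\section{Introduction}

Convex relaxations give global lower bounds on the cost of a nonlinear optimal control problem (OCP). They search for a subsolution of the Hamilton-Jacobi-Bellman equation, and replace the non-negativity of its Hamiltonian by a sum-of-squares (SoS) condition~\cite{LHPT}. The result is a semi-definite program (SDP), and the size of its matrices limits the precision that can be reached.

Berthier, Carpentier, Rudi and Bach~\cite{BCRB} carried this approach from polynomials to smooth functions. They prove that, for control-affine problems with a strongly convex cost and a smooth value function, the Hamiltonian is a SoS of $C^s$ functions wherever the optimal control is interior. A kernel and $n$ samples then lead to an $n\times n$ SDP. In their experiments, an $11\times 11$ ``guided'' SDP with hand-made features does as well as the kernel SDP with thousands of samples. This raises the question of how far the matrix can be reduced, by any choice of kernel, features or formulation.

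We answer this question for relaxations that depend affinely on the running cost and return a valid lower bound, up to~$\e$, for all costs bounded in $C^s$. The model is set up in Section~\ref{background}. Section~\ref{lower} gives lower bounds, which hold for every smooth control-affine system on the torus and only use the optimal value of the program. In Section~\ref{upper}, we construct a program of matching order in two regimes: high smoothness, and noisy dynamics with at most $s$ controls. In the second one, states and controls enter the exponent differently. Section~\ref{noise} shows on an example that the stochastic smoothing proposed in~\cite{BCRB} for the sake of regularity can also lower the optimal exponent.

\section{Background}
\label{background}

We describe the control problem, the relaxations under study, and the guarantees asked of them.

\subsection{Weak Formulation of the OCP}

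Fix integers $d,p,s\ge1$. Let $\cX=(\Rr/\mathbb Z)^d$, $\cU=[-1,1]^p$ and
$$E=[0,1]\times\cX\times\cU,\qquad \ell=\dim E=d+p+1 .$$
The norm $\|\cdot\|_s$ of $C^s(E)$ is the largest supremum norm of a partial derivative of order at most~$s$. The dynamics $f(t,x,u)=f_0(t,x)+B(t,x)u$ are $C^\infty$. As in~\cite[Section~4.3]{BCRB}, we allow an additive Brownian noise of intensity $\sqrt{2\eta}$, with $\eta\ge0$. The initial state is uniform on $\cX$ and there is no terminal cost. Let
$$\cD V=\partial_tV+f^\top\nabla V+\eta\Delta V .$$
An \textit{occupation measure} is a finite non-negative measure $\nu$ on $E$ such that
\begin{equation}\label{liouville}
\int\cD V\dd\nu=-\int V(0,x)\dd x\quad\text{for all smooth $V(t,x)$ with $V(1,\cdot)=0$.}
\end{equation}
The optimal cost for a running cost $L\in C^s(E)$ is $J(L)=\inf_\nu\int L\dd\nu$. This is the usual weak formulation~\cite{Vin,FV}, which we take as the definition of the OCP. We need two elementary facts, proved in Appendix~\ref{appocc}. Set
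$$\kappa=p\ \text{ if }\eta>0,\qquad \kappa=d+p\ \text{ if }\eta=0 .$$

\begin{lemma}\label{occ}
\textup{(i)} There is a continuous function $\rho_0>0$ on $[0,1]\times\cX$ such that $\rho_0(t,x)\,\pi_{t,x}(\mathrm du)\dd t\dd x$ is an occupation measure for every measurable family $\pi_{t,x}$ of probability measures on $\cU$ with mean zero.

\textup{(ii)} Every occupation measure $\nu$ has mass one, and $\nu(Q)\le Ch^{\ell-\kappa}$ for every axis-parallel cube $Q\subset E$ of side $h$, with $C$ independent of $\nu$ and $Q$.
\end{lemma}

Following~\cite{BCRB}, value functions are modelled by $V_\theta=\theta^\top\psi(t,x)$, where $\psi$ is a fixed smooth feature vector with $\psi(1,\cdot)=0$. The Hamiltonian is $H_\theta=L+\cD V_\theta$. By~\eqref{liouville}, every occupation measure satisfies
\begin{equation}\label{duality}
\int L\dd\nu=\int V_\theta(0,x)\dd x+\int H_\theta\dd\nu .
\end{equation}
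Throughout, $|\cdot|$ is the Euclidean norm. The positive constants $c,C$ depend only on $d,p,s,f,\eta,\psi$, and $\asymp$ denotes equality up to such constants.

\subsection{Relaxations and their Order}

A \textit{relaxation of order $r$} is a program
\begin{equation}\label{relax}
F(L)=\sup_{\xi}\ \big\{\,o(\xi)\ :\ M(\xi)=\Lambda(L),\quad A(\xi)\succeq\Gamma(\xi)\Gamma(\xi)^\top\big\}, \tag{R}
\end{equation}
where the maps $o,M,\Lambda,A,\Gamma$ are affine and $A(\xi)$ is a symmetric $r\times r$ matrix. The numbers of variables, of equalities and of columns of $\Gamma$ are finite but arbitrary. The maps may depend on the dynamics and on the target precision in any way, but $L$ enters only through~$\Lambda$. Some restriction of this kind is needed, since one could otherwise compute $J(L)$ while writing the program.

An ordinary SDP of size $r$ is the case $\Gamma=0$, so lower bounds on the order are lower bounds on SDP size. Orders add when constraints are combined. A linear inequality has order one, and so does a convex quadratic constraint or penalty in any number of variables. The order bounds the parameter of the barrier $-\log\det(A-\Gamma\Gamma^\top)$, which governs the number of steps of interior point methods~\cite{NN}.

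\textit{Example~1:} With fixed samples and hyper-parameters, the three methods of~\cite{BCRB} have the form~\eqref{relax}, where $\Lambda(L)$ lists $n$ values of $L$. Including the quadratic penalties, the LP and the kernel SDP have order $n+1$, and the guided SDP with $r$ features has order $r+1$.

\subsection{Valid and Tight Relaxations}

We call a relaxation \textit{$\e$-accurate on a class $\cL$} of costs if it is
\begin{itemize}
\item \textit{valid}: $F(L)\le J(L)+\e$ whenever $\|L\|_s\le1$;
\item \textit{tight}: $F(L)\ge J(L)-\e$ whenever $L\in\cL$.
\end{itemize}
Validity says that $F-\e$ is a certified lower bound, as asked for in the conclusion of~\cite{BCRB}, whether or not a SoS representation exists. Let $r(\e,\cL)$ be the smallest order of a relaxation that is $\e$-accurate on~$\cL$.

Our main class $\cS$ consists of the costs with an exact and bounded SoS certificate. That is, $L\in\cS$ if there are $\theta$ with $|\theta|\le1$ and finitely many $w_q\in C^s(E)$ such that
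\begin{equation}\label{class}
J(L)=\int V_\theta(0,x)\dd x,\qquad H_\theta=\sum_{q\ge1}w_q^2,\qquad\sum_{q\ge1}\|w_q\|_s^2\le1 .
\end{equation}
The class $\cN$ is defined in the same way, with the last condition replaced by $\|H_\theta\|_s\le1$. Finally, $\cQ_\e$ consists of the costs $L=\rho(t,x)|u|^2$ with $\rho$ smooth, $\rho\ge\e$ and $\|L\|_s\le1$. These have value function zero and satisfy all the hypotheses of~\cite[Theorem~1]{BCRB}.

Earlier work gives upper bounds. Rates for the polynomial hierarchy in control are proved in~\cite{KHJ,STL}. For global optimization in dimension~$\ell$, kernel SoS matrices of size $r$ reach a precision of roughly $r^{-s/\ell+1/2}$~\cite{RMB,WBR}. A SoS of functions of Sobolev smoothness $s$ is approximated in $L^2$ with matrices of size $\e^{-\ell/s}$, up to logarithms~\cite{RC}. On the side of lower bounds, the bump function argument~\cite{Nov} shows that $c\,\e^{-\ell/s}$ samples are necessary (see Appendix~\ref{applower}). This bounds the size of the kernel SDP of~\cite{BCRB}, but not that of other programs. Since an $r\times r$ matrix has about $r^2$ entries, comparing them with this number of samples can give at most the exponent $\ell/(2s)$, and it gives nothing once quadratic constraints are allowed. The bounds on semi-definite lifts in~\cite{GPT,Ave,LRS} concern exact representations or combinatorial problems.

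\section{Lower Bounds on the Order}
\label{lower}

We first state a geometric lemma, and then apply it to the set of costs that a relaxation declares almost non-negative.

\subsection{Convex Sets of Small Order Containing a Cube}

A \textit{set of order $r$} is an affine image of a set $\{\xi\in\cA: A(\xi)\succeq\Gamma(\xi)\Gamma(\xi)^\top\}$, where $\cA$ is a finite-dimensional affine space and $A,\Gamma$ are as in~\eqref{relax}.

\begin{lemma}\label{cube}
Split the coordinates of $\Rr^N$ into $G$ groups of size $k$, so that $N=Gk$. Let $K\subset\Rr^N$ be a set of order $r\le10^{-7}G$ that contains $\{-1,1\}^N$. Then there is $y\in K$ such that:

\noindent$\bullet$ $|y_i|\le10^4\sqrt k$ for all $i$;

\noindent$\bullet$ at least $G/4$ groups contain an index $i$ with $y_i\le-\sqrt k/4$.
\end{lemma}

The lemma is sharp up to constants. If $32$ divides $k$, a product of Euclidean balls of dimension $k/32$ and radius $\sqrt{k/32}$ contains the cube, has order $32G$, and has no point with a coordinate below $-\sqrt{k/32}$.

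Nesterov and Nemirovskii~\cite{NN} showed that a self-concordant barrier for the cube has parameter at least $N$. Lemma~\ref{cube} is a robust statement of the same kind. It produces many large coordinates in a single bounded vector, which is what an integral cost can detect. The proof, in Appendix~\ref{appcube}, shows that the mean squared distance from a random vector with independent coordinates to $K$ is nearly determined by their first two moments. It uses Lindeberg's replacement method~\cite{Cha}, with third derivatives controlled by self-concordance. Koehler and Sohn~\cite{KS} have combined these two tools to prove universality for random ellipsoid fitting.

\subsection{Application to Control-Affine Systems}

\begin{theorem}\label{thmlower}
Let $f$ be any dynamics as in Section~\ref{background}, let $\eta\ge0$, and set $\mu=\min(p,s)$. For all sufficiently small $\e>0$:
\begin{align*}
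\textup{(a)}\qquad & r(\e,\cS)\ \ge\ c\,\max\big\{\e^{-\ell/(2s)},\ \e^{-(\ell-\mu)/(2s-\mu)}\big\},\\
\textup{(b)}\qquad & r(\e,\cN)\ \ge\ c\,\e^{-\ell/s},\\
\textup{(c)}\qquad & r(\e,\cQ_\e)\ \ge\ c\,\e^{-(d+1)/s}.
\end{align*}
\end{theorem}

The proof is given in Appendix~\ref{applower}. It uses tightness only for costs whose value function is zero, so the bounds are not caused by any difficulty in approximating the value function. In (a) and~(b), the Hamiltonian of these costs is a single square.

The second term in (a) dominates exactly when $2s<\ell$. It comes from the minimization over $u$. At a given $(t,x)$, the controller can exploit one negative cell among many, so the groups in Lemma~\ref{cube} can be taken large.

Part (b) says that, if only the Hamiltonian is bounded in $C^s$, the order must be as large as the minimal number of samples. For $s\le2$, the LP on a regular grid with the constraint $|\theta|\le1$ attains this bound, because multilinear interpolation preserves non-negativity. No SDP is then smaller on $\cN$ by more than a constant factor. Part (c) gives the corresponding obstruction under the hypotheses of~\cite[Theorem~1]{BCRB}, when the modulus of convexity may be as small as the precision.

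\section{A Relaxation of Optimal Order}
\label{upper}

\subsection{Construction}

On a cube of side $h$, write each root $w_q$ as a polynomial $P_q$ plus a remainder $g_q$ of size $h^s$. The terms $P_q^2$ need a matrix of constant size, and the terms $g_q^2$ are of size $h^{2s}$. The products $P_qg_q$ have many degrees of freedom, but we place these in the columns of $\Gamma$.

Assume that $2s>\kappa$. At level $j$, partition $E$ into dyadic cubes of side $2^{-j}$, in a nested way, and let $Q_j(z)$ be the cube containing $z$. Let $\phi_j(z)\in\Rr^D$ list the monomials of degree at most $s-1$ in $2^j(z-\bar z)$, where $\bar z$ is the center of $Q_j(z)$. We divide this vector by $\sqrt D$, so that $|\phi_j|\le1$. Fix a coarse level $j_0\ge1$, and define for $j>j_0$:
$$e_j=2^{-2js}\min\big\{2^{(j-j_0)\ell},\,2^{j\kappa}\big\},\qquad \delta=\Big(\sum_{j>j_0}e_j^{1/3}\Big)^3,\qquad \omega_j=(e_j/\delta)^{1/3}.$$
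The series converges because $2s>\kappa$, and $\sum_j\omega_j=1$. The fine level $j_1$ is the smallest integer $j_1>j_0$ with $2^{-j_1(s-\kappa/2)}\le\delta$. The samples $z_1,\dots,z_n$ are obtained by placing, in the interior of each cube of level $j_1$, a scaled copy of a fixed tensor grid with $2s-1$ points per side.

The unknowns are $\theta$, a slack vector $\zeta\in\Rr^n$, a symmetric $D\times D$ matrix $A_R$ for each cube $R$ of level~$j_0$, and a $D\times D$ matrix $\Gamma_Q$ for each cube $Q$ of level $j\in(j_0,j_1]$. They define the function
$$S(z)=\phi_{j_0}(z)^\top A_{Q_{j_0}(z)}\,\phi_{j_0}(z)+2\sum_{j=j_0+1}^{j_1}\phi_{j_0}(z)^\top\Gamma_{Q_j(z)}\,\phi_j(z).$$
For a constant $C_0$, we consider the program
\begin{equation}\label{ML}
\begin{aligned}
\sup\ \int V_\theta(0,x)\dd x\quad&\text{such that}\quad |\theta|^2\le1,\qquad |\zeta|^2\le C_0\,n\,2^{-2j_1s},\\
\forall i,\quad &H_\theta(z_i)+2^{-2j_0s}=S(z_i)+\zeta_i,\\
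\forall R,\quad &C_0A_R\succeq\sum_{j=j_0+1}^{j_1}\omega_j\,2^{2js-(j-j_0)\ell}\sum_{Q\subset R\text{ of level }j}\Gamma_Q\Gamma_Q^\top .
\end{aligned}\tag{ML}
\end{equation}
This is a relaxation of order $2^{p+j_0\ell}D+2$. Like the method of~\cite{BCRB}, it only uses values of $f$ and $L$ at the samples.

\subsection{Guarantees}

\begin{theorem}\label{thmupper}
Assume that $2s>\kappa$ and that $C_0$ is large enough in terms of $\ell$ and $s$. Then the value $F$ of~\eqref{ML} satisfies
$$F(L)\le J(L)+C\delta\,(1+\|L\|_s)\quad\text{for }L\in C^s(E),\qquad F(L)\ge J(L)\quad\text{for }L\in\cS .$$
Consequently, for small $\e$, and with a number of samples polynomial in $1/\e$,
$$r(\e,\cS)\le C\times\begin{cases}\e^{-\ell/(2s)}&\text{if }2s>\ell,\\ \e^{-1}\log^3(1/\e)&\text{if }2s=\ell,\\ \e^{-(\ell-\kappa)/(2s-\kappa)}&\text{if }\kappa<2s<\ell.\end{cases}$$
\end{theorem}

The proof is given in Appendix~\ref{appupper}. When $\eta>0$ and $s\ge p$, we have $\kappa=\mu=p$. Theorems~\ref{thmlower} and~\ref{thmupper} therefore determine the optimal order in the following cases.

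\begin{corollary}\label{sharp}
As $\e\to0$:

\noindent$\bullet$ if $2s>\ell$ and $\eta\ge0$, then $r(\e,\cS)\asymp\e^{-(d+p+1)/(2s)}$;

\noindent$\bullet$ if $2s=\ell$ and $\eta\ge0$, then $c\,\e^{-1}\le r(\e,\cS)\le C\e^{-1}\log^3(1/\e)$;

\noindent$\bullet$ if $2s<\ell$, $s\ge p$ and $\eta>0$, then $r(\e,\cS)\asymp\e^{-(d+1)/(2s-p)}$.
\end{corollary}

For a noisy system with a scalar control, this gives the exponent for all $d$ and $s$. In each of the three cases, it is smaller than the exponent $\ell/s$ that an $n\times n$ kernel SDP needs at best.

\section{Effect of Stochastic Smoothing}
\label{noise}

Noise enters Theorem~\ref{thmupper} through Lemma~\ref{occ}(ii): it prevents the controller from concentrating the state on the few cells where the relaxation is wrong. The next result shows that the assumption $\eta>0$ cannot be removed from the last case of Corollary~\ref{sharp}.

\begin{theorem}\label{thmnoise}
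Let $p=1$, $f(t,x,u)=(u,0,\dots,0)$, $s\ge3$ and $d\ge4s-2$. For small $\e$,
$$r(\e,\cS)\ge c\,\e^{-(d-1)/(2s-2)}\quad\text{if }\eta=0,\qquad r(\e,\cS)\asymp\e^{-(d+1)/(2s-1)}\quad\text{for each fixed }\eta>0,$$
and the first exponent is strictly larger than the second.
\end{theorem}

The proof is given in Appendix~\ref{appnoise}. For $s=3$ and $d=14$, the two exponents are $13/4$ and~$3$. The certificates are equally smooth in both cases, so this gain is distinct from the regularizing effect of noise on the value function.

\section*{Conclusion}

For valid relaxations that are affine in the cost, no choice of kernel or features brings the size of the SDP below the bounds of Theorem~\ref{thmlower}. On the class $\cS$, these bounds are attained in the regimes of Corollary~\ref{sharp}. This optimality refers to the order. It does not refer to running time, and~\eqref{ML} becomes larger when it is rewritten as an ordinary SDP by Schur complements. When $2s<\ell$, we have not determined the exponent for deterministic systems, nor for $s<p$. Our lower bounds also do not apply to methods that choose the samples or the kernel after seeing the cost, or that need to be tight only for costs with a fixed modulus of strong convexity. Smaller programs may exist in those settings.

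\appendix

\section{Proof of Lemma~\ref{occ}}
\label{appocc}

\begin{proof}
(i) Let $\rho_0$ be the smooth solution of $\partial_t\rho_0+\operatorname{div}(f_0\rho_0)=\eta\Delta\rho_0$ with $\rho_0(0,\cdot)=1$. We have $\rho_0\ge\exp(-\|\operatorname{div}f_0\|_\infty)$, by characteristics if $\eta=0$ and by the maximum principle if $\eta>0$. Since $f$ is affine in $u$, its mean under $\pi_{t,x}$ is $f_0$. An integration by parts gives~\eqref{liouville}.

(ii) Test functions of $t$ alone show that the time marginal of $\nu$ is the Lebesgue measure. This gives the total mass and settles the case $\eta=0$.

Let $\eta>0$, and let $\mathsf p_t$ be the heat kernel of $\eta\Delta$ on $\cX$. For a smooth $g(t,x)\ge0$, the function $V(t,\cdot)=\int_t^1\mathsf p_{t'-t}*g(t',\cdot)\dd t'$ solves $\partial_tV+\eta\Delta V=-g$. Hence~\eqref{liouville} gives
$$\int g\dd\nu\le\|g\|_{L^1}+\int\cK g\dd\nu,\qquad \cK g(t,\cdot):=\|f\|_\infty\int_t^1|\nabla\mathsf p_{t'-t}|*g(t',\cdot)\dd t' .$$
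We have $\|\nabla\mathsf p_t\|_{L^1}\le Ct^{-1/2}$. Convolving this bound $j$ times in $t$ shows that $\cK^j$ has norm at most $C^j/\sqrt{j!}$, both on $L^1$ and on continuous functions. The inequality thus extends to continuous $g\ge0$, and iterating it yields $\int g\dd\nu\le\sum_{j\ge0}\|\cK^jg\|_{L^1}\le C\|g\|_{L^1}$. So the $(t,x)$-marginal of $\nu$ has density at most $C$, and $\nu(Q)\le Ch^{d+1}$.
\end{proof}

\section{Proof of Lemma~\ref{cube}}
\label{appcube}

A smooth convex function $\Psi$ is self-concordant if $|D^3\Psi[v,v,v]|\le2\,D^2\Psi[v,v]^{3/2}$ at every point and for all $v$. This holds for $-\log\det$ on positive definite matrices and for convex quadratic functions, and it is preserved by sums and affine substitutions~\cite{NN}.

\begin{proof}
Write $K=\Pi(\{\xi\in\cA:X(\xi)\succeq0\})$, with $\Pi$ affine and $X=A-\Gamma\Gamma^\top$. The map $X$ is concave for the semi-definite ordering. It is the Schur complement of the affine matrix
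$$\widehat X(\xi)=\begin{pmatrix}A(\xi)&\Gamma(\xi)\\ \Gamma(\xi)^\top&I\end{pmatrix}.$$

\textit{Step 1: strict feasibility.} For each $\sigma\in\{-1,1\}^N$, choose a feasible $\xi_\sigma$ with $\Pi(\xi_\sigma)=\sigma$. Replace $\cA$ by the affine hull of these points, which can only shrink $K$. From now on $\sigma$ is uniformly distributed. Let $\bar\xi=\Ee\,\xi_\sigma$, so that $\Pi(\bar\xi)=0$.

Suppose that $X(\bar\xi)v=0$. Then $\hat v=(v,-\Gamma(\bar\xi)^\top v)$ is in the kernel of $\widehat X(\bar\xi)$. This matrix is the mean of the matrices $\widehat X(\xi_\sigma)\succeq0$, so each of them annihilates $\hat v$. Hence $\widehat X(\xi)\hat v=0$ for all $\xi\in\cA$, which implies $X(\xi)v=0$. We may therefore restrict $X$ to the orthogonal complement of $\ker X(\bar\xi)$. This does not increase $r$, and we now have $X(\bar\xi)\succ0$. The determinant of an empty matrix is taken to be one.

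\textit{Step 2: a smoothed distance to $K$.} Set $\lambda=10^4\sqrt k$, $\tau=10^4k$ and $b=-\log\det X=-\log\det\widehat X$. On the relatively open convex set $\Omega=\{\xi\in\cA:X(\xi)\succ0,\ \max_i|\Pi_i(\xi)|<\lambda\}$, define for $\vartheta>0$:
$$\varphi(\xi)=\big(b(\xi)-b(\bar\xi)-Db(\bar\xi)[\xi-\bar\xi]\big)-\sum_{i=1}^N\log\Big(1-\frac{\Pi_i(\xi)^2}{\lambda^2}\Big)+\vartheta|\xi-\bar\xi|^2 .$$
This function is non-negative, self-concordant and strongly convex, and it tends to $+\infty$ at the boundary of $\Omega$. Let
$$g(y)=\min_{\xi\in\Omega}\Psi(y,\xi),\qquad\Psi(y,\xi)=\frac{|y-\Pi(\xi)|^2}{2\tau}+\varphi(\xi).$$
The minimizer $\xi(y)$ exists and is unique. It is smooth in $y\in\Rr^N$ by the implicit function theorem.

The point $\xi'_\sigma=(\xi_\sigma+\bar\xi)/2$ satisfies $\Pi(\xi'_\sigma)=\sigma/2$ and $X(\xi'_\sigma)\succeq X(\bar\xi)/2$. So it lies in $\Omega$, and $b(\xi'_\sigma)\le b(\bar\xi)+r\log2$. At $\xi'_\sigma$, the linear term of $\varphi$ has mean zero and the logarithmic sum contributes at most $N/(2\lambda^2)$. For $\vartheta$ small enough, we get
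\begin{equation}\label{signs}
\Ee\,g(\sigma/2)\le\Ee\,\varphi(\xi'_\sigma)\le r+N/\lambda^2 .
\end{equation}

\textit{Step 3: third derivatives.} Fix $y$ and a coordinate vector $\mathbf e_i$, and let $\gamma(t)=(y+t\mathbf e_i,\xi(y+t\mathbf e_i))$. Call a vector vertical if its $y$-component is zero. By optimality, $D\Psi(\gamma(t))[v]=0$ for all vertical~$v$. Differentiating in $t$ gives $D^2\Psi[\gamma',v]=0$ for all vertical $v$. Since $\gamma''$ is vertical, we obtain
$$\partial_i^2g=D^2\Psi[\gamma',\gamma'],\qquad\partial_i^3g=D^3\Psi[\gamma',\gamma',\gamma'] .$$
The vector $(\mathbf e_i,0)-\gamma'$ is also vertical, hence orthogonal to $\gamma'$ for the form $D^2\Psi\succeq0$. Therefore $D^2\Psi[\gamma',\gamma']\le D^2\Psi[(\mathbf e_i,0),(\mathbf e_i,0)]=1/\tau$. As $\Psi$ is self-concordant, $|\partial_i^3g|\le2\tau^{-3/2}$ on $\Rr^N$.

\textit{Step 4: replacing the signs.} Let $Y$ be independent of $\sigma$, with independent coordinates equal to $\pm\sqrt k/2$ with probability $1/(2k)$ each, and to $0$ otherwise. Both $Y_i$ and $\sigma_i/2$ have mean $0$ and variance $1/4$. Their third absolute moments are $\sqrt k/8$ and $1/8$. Replace the coordinates of $\sigma/2$ by those of $Y$ one at a time, and expand $g$ to second order around $0$ in the coordinate being replaced. The polynomial terms have equal means, so
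$$\Ee\,g(Y)-\Ee\,g(\sigma/2)\le N\cdot\frac{2\tau^{-3/2}}6\cdot\frac{1+\sqrt k}8\le\frac{N\sqrt k}{12\,\tau^{3/2}} .$$
Let $Z=\Pi(\xi(Y))$. Then $Z\in K$, $\max_i|Z_i|<\lambda$, and $|Y-Z|^2\le2\tau g(Y)$. With~\eqref{signs} and $r\le10^{-7}G$,
$$\Ee|Y-Z|^2\le2\tau r+\frac{2\tau N}{\lambda^2}+\frac{N\sqrt k}{6\sqrt\tau}\le\Big(0.002+0.0002+\frac1{600}\Big)N<0.004\,Gk .$$
A given group contains an index with $Y_i=-\sqrt k/2$ with probability $1-(1-\frac1{2k})^k\ge1-e^{-1/2}>0.39$. If such a group has no index with $Z_i\le-\sqrt k/4$, it contributes at least $k/16$ to $|Y-Z|^2$. The expected number of groups with an index such that $Z_i\le-\sqrt k/4$ is thus at least $(0.39-0.064)G>G/4$. Some realization of $Z$ has the required properties.
\end{proof}

\section{Proof of Theorem~\ref{thmlower}}
\label{applower}

\begin{proof}
\textit{Step 1: reduction to Lemma~\ref{cube}.} Consider a relaxation of order $r$ that is $\e$-accurate on $\cL$. Let $(L_y)_{y\in\Rr^N}$ be a family of costs that is affine in $y$, with coordinates split into $G$ groups of size $k$. Call $y$ \textit{bad} if it has the two properties listed in Lemma~\ref{cube}, and call an index \textit{marked} if $y_i\le-\sqrt k/4$. Suppose that:
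\begin{itemize}
\item[(H1)] $L_y\in\cL$ and $J(L_y)=0$ for all $y\in\{-1,1\}^N$;
\item[(H2)] $\|L_y\|_s\le1$ and $J(L_y)<-3\e$ for all bad $y$.
\end{itemize}
Let $K$ be the set of $y$ for which~\eqref{relax}, with the cost $L_y$, has a feasible point with objective at least $-2\e$. This is a set of order $r+1$. By (H1) and tightness, it contains $\{-1,1\}^N$. By (H2) and validity, it contains no bad vector. Lemma~\ref{cube} gives
\begin{equation}\label{reduction}
r+1>10^{-7}G .
\end{equation}

\textit{Step 2: cells and controls.} Let $m$ be a multiple of $64$. Divide $[0,1]\times\cX\times[-\frac12,\frac12]^p$ into $m^\ell$ cubic cells of side $1/m$. A \textit{row} is the set of $m^p$ cells with a given $(t,x)$-projection. The \textit{core} of a cell is the concentric cube of half its side. Let $\chi_i$ be a scaled copy of a fixed smooth function with values in $[0,1]$, supported inside cell $i$ and equal to $1$ on its core. The supports are disjoint and $\|\chi_i\|_s+\|\chi_i^2\|_s\le Cm^s$. Fix also a smooth function $\chi_0(u)$ equal to $1$ on $[-\frac12,\frac12]^p$ and to $0$ on $\partial\cU$.

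For $v\in\cU$, let $\pi^v$ be the product law on the vertices $\{-1,1\}^p$ with mean $v$. Let $\tilde\pi^v$ be the law that picks $v$ with probability $1/2$ and draws from $\pi^{-v}$ otherwise. It has mean zero.

Suppose that a cost $L$ vanishes when $u$ is a vertex, and that at least a quarter of the rows contain a cell on whose core $L\le-\alpha<0$. Choose one such cell in each of these rows. On the $(t,x)$-projection of its core, use the law $\tilde\pi^v$, where $v$ is the $u$-coordinate of its center. Elsewhere use~$\pi^0$, which costs nothing. Lemma~\ref{occ}(i) gives
\begin{equation}\label{gain}
J(L)\le-\tfrac12\cdot\tfrac14\cdot2^{-(d+1)}(\min\rho_0)\,\alpha=-c\,\alpha .
\end{equation}
Using $\pi^0$ everywhere also shows that $J(L)=0$ if $L\ge0$ vanishes at the vertices.

\textit{Step 3: proof of (a).} Let $64\le k\le m^s$, $a=c_0m^{-s}$ and $b=a\sqrt k/4$, where $c_0$ is a small constant. Define
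\begin{equation}\label{family}
L_y=b^2\chi_0^2+a^2\sum_{i\ge1}\chi_i^2+2ab\sum_{i\ge1}y_i\chi_i .
\end{equation}
For $y\in\{-1,1\}^N$, we have $L_y=w^2$ with $w=b\chi_0+a\sum_iy_i\chi_i$, and $\|w\|_s\le C(b+am^s)\le Cc_0$. For small $c_0$, (H1) holds with $\cL=\cS$ and $\theta=0$. For a bad $y$,
$$\|L_y\|_s\le C\big(b^2+a^2m^s+ab\sqrt k\,m^s\big)\le Cc_0^2\,k\,m^{-s}\le1 .$$
On the core of a marked cell,
\begin{equation}\label{depth}
L_y\le a^2\Big(\frac k{16}+1-\frac k8\Big)\le-\frac{a^2k}{32}.
\end{equation}
Now take $k=64$ or $k=m^\mu$. In both cases $k$ divides $m^p$, and we split each row into groups of size~$k$. For a bad $y$, at least a quarter of the groups contain a marked cell, hence so do at least a quarter of the rows. By~\eqref{gain}, $J(L_y)\le-c_1km^{-2s}$ for a constant $c_1>0$.

Let $m$ be the largest multiple of $64$ with $c_1km^{-2s}>3\e$. Then (H2) holds, and~\eqref{reduction} applies with $G=m^\ell/k$. For $k=64$ we have $m\asymp\e^{-1/(2s)}$ and $G\asymp m^\ell$. For $k=m^\mu$ we have $m\asymp\e^{-1/(2s-\mu)}$ and $G=m^{\ell-\mu}$. These are the two bounds in (a).

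\textit{Step 4: proof of (b).} Take $k=64$, the same groups, $a=c_0m^{-s}$ and $L_y=a\sum_i(1+y_i)\chi_i^2$. For small~$c_0$, we have $\|L_y\|_s\le1$ whenever $\max_i|y_i|\le8\cdot10^4$. For a sign vector, $L_y$ is the square of $\sqrt{2a}\sum_{y_i=1}\chi_i$, so (H1) holds with $\cL=\cN$. A marked cell has $y_i\le-2$, so $L_y\le-a$ on its core. By~\eqref{gain}, (H2) holds for some $m\asymp\e^{-1/s}$, and $G=m^\ell/64$.

\textit{Step 5: proof of (c).} Use $N=m^{d+1}$ cells and bumps $\chi_i(t,x)$ in $[0,1]\times\cX$, split arbitrarily into groups of size $64$. With $a=c_0m^{-s}$, let
$$L_y=a\Big(\frac32+\sum_iy_i\chi_i(t,x)\Big)|u|^2 .$$
Again $\|L_y\|_s\le1$ whenever $\max_i|y_i|\le8\cdot10^4$. A bad $y$ has at least $N/256$ marked cells, and on their cores the coefficient of $|u|^2$ is at most $-a/2$. Use $\pi^0$ on these cores and $u=0$ elsewhere. Lemma~\ref{occ}(i) gives $J(L_y)\le-c_2a$, with $0<c_2\le1$. Take the largest multiple $m$ of $64$ with $c_2a>3\e$, so that (H2) holds and $m\asymp\e^{-1/s}$. For a sign vector, the coefficient is at least $a/2\ge\e$, so (H1) holds with $\cL=\cQ_\e$. We conclude by~\eqref{reduction}, with $G=m^{d+1}/64$.
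\end{proof}

The bound on the number of samples quoted in Section~\ref{background} follows from Step~2. Suppose that a relaxation is $\e$-accurate on $\cS$ and reads $L$ only at $n\le m^\ell/2$ points. Let $L=-c_0m^{-s}\sum\chi_i$, where the sum is over the cells with no sample in their interior. At least half of the rows contain such a cell. Hence $-\e\le F(0)=F(L)\le-cm^{-s}+\e$, which forces $n\ge c\,\e^{-\ell/s}$.

\section{Proof of Theorem~\ref{thmupper}}
\label{appupper}

\begin{proof}
Let $h=2^{-j_0}$.

\textit{Step 1: tightness.} Let $\theta$ and $(w_q)$ be as in~\eqref{class}. In this step, the constants depend only on $\ell$ and~$s$. We work on one cube $R$ of level $j_0$. Let $T_j$ replace a function, on each cube of level $j$, by its Taylor polynomial of degree $s-1$ at the center. Set
$$P_q=T_{j_0}w_q,\quad g_q=w_q-P_q\quad(q\ge1),\qquad P_0=h^s,\quad g_0=\frac1{2h^s}\sum_{q\ge1}g_q^2 .$$
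Then
$$H_\theta+h^{2s}=\sum_{q\ge0}\big(P_q^2+2P_qg_q\big).$$
For $q\ge1$ and every multi-index with $|\alpha|\le s$, Taylor's formula gives $|\partial^\alpha g_q|\le Ch^{s-|\alpha|}\|w_q\|_s$ on $R$. By Leibniz's rule, the derivatives of order $s$ of $g_0$ are bounded by $C$. So if $M_q$ is the supremum on $R$ of the absolute values of the derivatives of order $s$ of $g_q$, then $\sum_{q\ge0}M_q^2\le C$. Moreover, for all $q\ge0$ and $j\ge j_0$,
$$T_{j_0}g_q=0,\qquad|g_q-T_jg_q|\le CM_q2^{-js}.$$
Write $P_q=a_q^\top\phi_{j_0}$. On each cube $Q\subset R$ of level $j>j_0$, write $T_jg_q-T_{j-1}g_q=b_{q,Q}^\top\phi_j$. Norms on polynomials of bounded degree are equivalent, so $\sum_q|b_{q,Q}|^2\le C2^{-2js}$. Define
$$A_R=\sum_{q\ge0}a_qa_q^\top,\qquad\Gamma_Q=\sum_{q\ge0}a_qb_{q,Q}^\top .$$
By the Cauchy--Schwarz inequality, $|\Gamma_Q^\top v|^2\le C2^{-2js}\,v^\top A_Rv$ for all $v$. The cube $R$ contains $2^{(j-j_0)\ell}$ cubes of level $j$, and $\sum_j\omega_j\le1$. Hence the matrix inequality in~\eqref{ML} holds for large $C_0$. By telescoping,
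$$|H_\theta+h^{2s}-S|=2\Big|\sum_{q\ge0}P_q\,(g_q-T_{j_1}g_q)\Big|\le C2^{-j_1s},$$
so the constraint on $\zeta$ holds as well. Thus $\theta$ is feasible, and $F(L)\ge J(L)$.

\textit{Step 2: validity.} Take any $L\in C^s(E)$, any feasible point of~\eqref{ML} and any occupation measure $\nu$. The matrix inequality implies that $A_R\succeq0$, and that the range of $A_R$ contains that of $\Gamma_Q$ for $Q\subset R$. Hence $\Gamma_Q=A_R^{1/2}W_Q$ with $W_Q=(A_R^{1/2})^+\Gamma_Q$, where $+$ denotes the pseudo-inverse. Multiply the inequality on both sides by $(A_R^{1/2})^+$ and take traces. For each $j$ and $R$, this gives the following bound on Frobenius norms:
\begin{equation}\label{frob}
\sum_{Q\subset R\text{ of level }j}\|W_Q\|_F^2\le C_0D\,\omega_j^{-1}2^{-2js+(j-j_0)\ell}.
\end{equation}
Let $\gamma_j(z)=\|W_{Q_j(z)}\|_F$. For $z\in R$ and $v=A_R^{1/2}\phi_{j_0}(z)$,
$$S(z)=|v|^2+2v^\top\sum_jW_{Q_j(z)}\phi_j(z)\ge-\Big(\sum_j\gamma_j(z)\Big)^2 .$$
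We bound $\int\gamma_j^2\dd\nu$ in two ways. First, $\gamma_j^2$ is everywhere at most the right side of~\eqref{frob}, and $\nu$ has mass one. Second, we sum~\eqref{frob} over the $2^{p+j_0\ell}$ cubes $R$ and use $\nu(Q)\le C2^{-j(\ell-\kappa)}$ from Lemma~\ref{occ}(ii). This gives the bound $C\omega_j^{-1}2^{-2js+j\kappa}$. Together,
$$\int\gamma_j^2\dd\nu\le Ce_j/\omega_j=C\delta\,\omega_j^2 .$$
The triangle inequality in $L^2(\nu)$ now yields $\int S\dd\nu\ge-C\delta$.

On a cube $Q$ of level $j_1$, the function $T_{j_1}H_\theta+h^{2s}-S$ is a polynomial of degree at most $2s-2$. It is therefore bounded on $Q$ by $C$ times its largest absolute value at the samples. It follows that, on~$Q$,
$$|H_\theta+h^{2s}-S|\le C2^{-j_1s}\|H_\theta\|_s+C\Big(\sum_{z_i\in Q}\zeta_i^2\Big)^{1/2}.$$
Here $\|H_\theta\|_s\le\|L\|_s+C$, and $2^{-j_1s}\le\delta$. By the Cauchy--Schwarz inequality, Lemma~\ref{occ}(ii) and $n\le C2^{j_1\ell}$, the integral of the last term against $\nu$ is at most
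$$C\big(2^{-j_1(\ell-\kappa)}|\zeta|^2\big)^{1/2}\le C2^{-j_1(s-\kappa/2)}\le C\delta .$$
Also $h^{2s}\le Ce_{j_0+1}\le C\delta$. We conclude that $\int H_\theta\dd\nu\ge-C\delta(1+\|L\|_s)$. By~\eqref{duality}, this is the claimed upper bound on $F(L)$.

\textit{Step 3: the rate.} The order is $r\asymp2^{j_0\ell}$. The two terms in the definition of $e_j$ are equal at $j_*=j_0\ell/(\ell-\kappa)$.
\begin{itemize}
\item If $2s>\ell$, then $e_j\le2^{-2j_0s}2^{-(j-j_0)}$, so $\delta\le Cr^{-2s/\ell}$.
\item If $2s=\ell$, then $e_j=2^{-j_0\ell}$ for $j\le j_*$, with geometric decay afterwards, so $\delta\le Cr^{-1}\log^3r$.
\item If $\kappa<2s<\ell$, then $e_j\le2^{-j_*(2s-\kappa)}2^{-|j-j_*|}$, so $\delta\le Cr^{-(2s-\kappa)/(\ell-\kappa)}$.
\end{itemize}
Choose the smallest $j_0$ for which the relevant bound is at most a small constant times $\e$. This gives the stated orders. Since $\delta\ge c\,2^{-2j_0s}$, we have $j_1\le Cj_0$, so $n$ is polynomial in $1/\e$.
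\end{proof}

\section{Proof of Theorem~\ref{thmnoise}}
\label{appnoise}

\begin{proof}
We have $2s<\ell=d+2$, so the claim for $\eta>0$ follows from Corollary~\ref{sharp}. The exponents are ordered as claimed, because $(d-1)(2s-1)-(d+1)(2s-2)=d-4s+3>0$.

Let $\eta=0$. Use the family~\eqref{family}, keeping only the cells with $t\ge1/2$. Put two cells in the same group when they have the same projection on the coordinates $x'=(x_2,\dots,x_d)$. Then $G=m^{d-1}$ and $k=m^3/2$. Since $64\le k\le m^s$, Step~3 of Appendix~\ref{applower} gives (H1), the bound $\|L_y\|_s\le1$ for bad $y$, and~\eqref{depth}.

Fix a bad $y$, and choose one marked cell in each group that has one. With the law $\pi^v$, the coordinate $x_1$ moves at any velocity $v\in[-1,1]$ at zero cost. Suppose that the initial value of $x'$ lies in the projection of the core of a chosen cell, with center $(\bar t,\bar x,\bar u)$. These initial states have measure at least $2^{-(d-1)}/4$. During $[0,1/2]$, move $x_1$ to $\bar x_1$ at constant velocity along a shortest arc, whose length is at most $1/2$. Afterwards keep the state at rest, using $\tilde\pi^{\bar u}$ when $|t-\bar t|\le1/(4m)$ and $\pi^0$ otherwise. For all other initial states, use $\pi^0$ throughout.

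Averaging these relaxed trajectories over the initial state gives a measure that satisfies~\eqref{liouville}, by the fundamental theorem of calculus. By~\eqref{depth},
$$J(L_y)\le-\frac{2^{-(d-1)}}4\cdot\frac1{2m}\cdot\frac12\cdot\frac{a^2k}{32}=-c\,m^{2-2s}.$$
So (H2) holds for some $m\asymp\e^{-1/(2s-2)}$, and~\eqref{reduction} gives $r(\e,\cS)\ge c\,\e^{-(d-1)/(2s-2)}$.
\end{proof}

\end{document}
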